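# A SHORT PROOF OF THE RISK BOUNDS FOR NONPARAMETRIC BAYESIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Barry (1986) estimated a function on the unit square by its posterior mean under a prior built from Brownian motions and a Brownian sheet. He bounded the expected squared error, averaged over the data points, for general designs and more sharply for grids. Both bounds are derived here from one inequality, which is proved by completing a square twice. No eigenvalues are computed and no matrices are compared. As in the original, the errors are uncorrelated with mean zero and common variance $v$, and the function has square integrable first and mixed derivatives. The constants are explicit, and include a term $v/N$ for $N$ observations which the original grid bound leaves implicit. With suitable prior variances the rate $N^{-2/3}(\log N)^{2/3}$ holds on every grid, however unevenly spaced.

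*Key words and phrases.* Bayes estimate, Brownian sheet, roughness penalty, discrete cosine basis.

## 1. Introduction and summary

Consider observations

$$y_i=F(\mathbf x_i)+e_i,\qquad i=1,\dots,N,$$

at fixed points $\mathbf x_i\in[0,1]^2$. The errors are uncorrelated, with mean zero and variance $v>0$. The prior of Barry (1986) makes $F$ a sum of four independent terms:

(i) a $N(0,v_0)$ constant;

(ii) a Brownian motion in $x_1$ with variance parameter $v_1>0$, centred to have integral zero;

(iii) a similar process in $x_2$ with parameter $v_2>0$;

(iv) a Brownian sheet with parameter $v_{12}>0$, centred in each variable.

The estimate $\hat F$ is the limit, as $v_0\to\infty$, of the posterior mean calculated for normal errors. Its loss is

$$R(\hat F,F)=\frac1N\sum_{i=1}^N\bigl(\hat F(\mathbf x_i)-F(\mathbf x_i)\bigr)^2 .$$

Expectations are taken over the errors with $F$ fixed, and normality is not assumed in taking them.

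Let $H$ be the space of functions

$$F(x_1,x_2)=F(0,0)+\int_0^{x_1}f+\int_0^{x_2}g+\int_0^{x_1}\!\!\int_0^{x_2}F_{12}$$

with $f$, $g$ and $F_{12}$ square integrable. Write $F_1,F_2$ for the partial derivatives, and put $\bar F_1(t)=\int F_1(t,u)\,du$ and $\bar F_2(u)=\int F_2(t,u)\,dt$. Integrals without limits are over $[0,1]$. The roughness penalty is

$$P(F)=\frac v{v_1}\int\bar F_1^{\,2}+\frac v{v_2}\int\bar F_2^{\,2}+\frac v{v_{12}}\iint F_{12}^2 .$$

Thus $H$ is Barry's smoothness class, with derivatives understood almost everywhere and $P(F)$ finite. Section 4 establishes the following.

**THEOREM A.** *For every design and every $F\in H$,*

$$ER(\hat F,F)\le\frac{P(F)}{4N}+\frac vN+\frac{v_1+v_2}{12}+\frac{v_{12}}{36}.$$

This implies Barry's Theorem 5.1, whose bound is $P(F)/N+3v/N+(v_1+v_2+v_{12})/4$.

Now let the design be a grid $\{(x_{1i},x_{2j})\}$ with $x_{11}<\dots<x_{1m}$ and $x_{21}<\dots<x_{2n}$, where $m,n\ge2$ and $N=mn$. Put

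$$b_1=\frac{x_{1m}-x_{11}}m,\qquad b_2=\frac{x_{2n}-x_{21}}n,\qquad \ell(z)=\int\min(1,z/t)\,dt .$$

The function $\ell$ is nondecreasing. It equals $z(1+\log(1/z))$ for $0<z\le1$, and equals 1 for $z\ge1$. The main result, proved in Section 5, is as follows.

**THEOREM B.** *For every such grid and every $F\in H$,*

$$ER(\hat F,F)\le\frac{P(F)}{4N}+\frac vN+\Bigl(\frac{vb_1(v_1+v_{12})}{2n}\Bigr)^{1/2}+\Bigl(\frac{vb_2(v_2+v_{12})}{2m}\Bigr)^{1/2}+v\,\ell\Bigl(\frac12\Bigl(\frac{b_1b_2v_{12}}v\Bigr)^{1/2}\Bigr).$$

Barry's Theorem 6.1 has the largest spacings $B_1,B_2$ in place of the smaller quantities $b_1,b_2$. It is recovered as Corollary 5.1, with its logarithm read in absolute value. The term $v/N$ arises in his proof but is omitted from his statement. The note after that corollary shows that the term is needed in general, and gives conditions under which it can be dropped.

Barry's proof of the grid bound first reduces the penalty to a discrete one (his Theorem 4.1). It then compares the smoothing matrix with one built from commuting Kronecker products (his Lemma 6.2), and diagonalises the latter. The closest recent argument known to us is that of Mu, Xiong and Shen (2026), for a product exponential kernel on a uniform grid. They invert the one-dimensional kernel matrix, compare it with a path Laplacian, apply the Courant–Fischer theorem and count lattice points under a hyperbola. Their kernel matrix is a single Kronecker product, whereas the present one is a sum of three which need not commute. Related rates were obtained by Chen (1991) under regularity conditions on the design, and by Lin (2000) and Kalogridis (2026) for random designs.

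The simplification here is to avoid the spectrum. The variance of a linear smoother $A$ is $v\sum\|A\psi\|^2$, summed over *any* orthonormal basis. For a contrast $\psi$, the term $\|A\psi\|^2$ is controlled by the prior variance of that contrast alone, so correlations between contrasts never enter. On a grid, the prior variances of cosine contrasts are bounded by one trigonometric sum.

The ingredients are classical. Passing from eigenvalues to diagonal entries is an idea going back to Schur (1923). The bias bound is a version of Lemma 4.1 of Craven and Wahba (1979). The factors $\frac14$ are familiar from ridge regression; see, for instance, Lemma 1 of Mu, Xiong and Shen (2026). The cosine vectors are the eigenvectors of Barry's comparison matrices, and the final passage from sums to integrals follows his. Sections 2 and 3 rederive what is needed from the theory of Kimeldorf and Wahba (1971) and Wahba (1978), so that no result of these papers is assumed.

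## 2. The Bayes estimate

Let $k(x,t)=t-1\{x<t\}$. This is the indicator $1\{t\le x\}$ minus its average over $x\in[0,1]$. Standard Brownian motion has covariance $\int1\{t\le x\}1\{t\le x'\}\,dt$, so after centring its covariance is

$$h(x,x')=\int k(x,t)k(x',t)\,dt=\tfrac13+\tfrac12(x^2+x'^2)-\max(x,x'). \tag{2.1}$$

Since $h(x,x)=\frac13-x(1-x)$, we have $|h|\le\frac13$. The covariance of the sheet is a product, and centring acts on each factor separately. The prior covariance is therefore $v_0+Q$, where

$$Q(\mathbf x,\mathbf x')=v_1h(x_1,x_1')+v_2h(x_2,x_2')+v_{12}h(x_1,x_1')h(x_2,x_2').$$

We also write $Q$ for the nonnegative definite matrix $(Q(\mathbf x_i,\mathbf x_j))$, and $\mathbf F$ for the vector $(F(\mathbf x_i))$. A *contrast* is a vector orthogonal to $\mathbf 1=(1,\dots,1)'$.

Put $M=Q+vI$. For finite $v_0$, normal conditioning gives the posterior mean $a+\sum w_iQ(\mathbf x_i,\cdot)$, where $(M+v_0\mathbf{11}')\mathbf w=\mathbf y$ and $a=v_0\mathbf 1'\mathbf w$. Solving,

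$$\mathbf w=M^{-1}(\mathbf y-a\mathbf 1),\qquad a=\frac{\mathbf 1'M^{-1}\mathbf y}{\mathbf 1'M^{-1}\mathbf 1+1/v_0}.$$

Both converge as $v_0\to\infty$, and $\mathbf 1'\mathbf w=a/v_0\to0$. In the limit, then, $\mathbf w$ is a contrast and $\hat F=a+\sum w_iQ(\mathbf x_i,\cdot)$. The fitted values are linear in the data, say $\hat{\mathbf F}=A\mathbf y$. For every data vector $\mathbf y$ they satisfy

$$A\mathbf y=a\mathbf 1+Q\mathbf w,\qquad \mathbf y=A\mathbf y+v\mathbf w,\qquad \mathbf w'A\mathbf y=\mathbf w'Q\mathbf w. \tag{2.2}$$

## 3. The roughness penalty

Let $P(F,G)$ be the symmetric bilinear form with $P(F,F)=P(F)$.

**LEMMA 3.1.** *Let $\mathbf w$ be a contrast and $G=\sum w_iQ(\mathbf x_i,\cdot)$. Then $G\in H$, and $P(G,F)=v\,\mathbf w'\mathbf F$ for all $F\in H$. In particular $P(G)=v\,\mathbf w'Q\mathbf w$.*

PROOF. If $\phi$ is absolutely continuous, integration by parts gives $\phi(x)=\int\phi+\int k(x,t)\phi'(t)\,dt$. Using this in each variable,

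$$F(\mathbf x)-\iint F=\int k(x_1,t)\bar F_1(t)\,dt+\int k(x_2,u)\bar F_2(u)\,du+\iint k(x_1,t)k(x_2,u)F_{12}(t,u)\,dt\,du. \tag{3.1}$$

By (2.1), $\partial h(x,t)/\partial t=k(x,t)$ for $t\neq x$, and $\int h(x,t)\,dt=0$. Hence $K=Q(\mathbf x,\cdot)$ lies in $H$, with

$$\bar K_1=v_1k(x_1,\cdot),\qquad \bar K_2=v_2k(x_2,\cdot),\qquad K_{12}(t,u)=v_{12}k(x_1,t)k(x_2,u).$$

So the right side of (3.1) is $P(K,F)/v$. Take $\mathbf x=\mathbf x_i$, multiply by $w_i$ and sum. □

The lemma also yields Barry's Theorem 3.1, although the risk bounds do not require it.

**COROLLARY 3.2.** *The estimate $\hat F$ is the unique minimiser in $H$ of $\|\mathbf y-\mathbf F\|^2+P(F)$.*

PROOF. For $D\in H$, (2.2) and the lemma give $(\mathbf y-\hat{\mathbf F})'\mathbf D=v\,\mathbf w'\mathbf D=P(\hat F,D)$. Replacing $\hat F$ by $\hat F+D$ therefore raises the criterion by $\|\mathbf D\|^2+P(D)$. If this is zero, then $D$ is constant by (3.1) and vanishes at $\mathbf x_1$. □

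## 4. Risk bounds: the general case

Both theorems follow from the next inequality.

**LEMMA 4.1.** *Let $F\in H$, and let $\Psi$ be any orthonormal basis of the space of contrasts. Then*

$$N\,ER(\hat F,F)\le\tfrac14P(F)+v+\sum_{\psi\in\Psi}\min\bigl(v,\tfrac14\psi'Q\psi\bigr).$$

PROOF. Let $\psi_0=N^{-1/2}\mathbf 1$. The error vector has mean zero and covariance $vI$, so

$$N\,ER(\hat F,F)=\|\mathbf F-A\mathbf F\|^2+v\|A\psi_0\|^2+\sum_{\psi\in\Psi}v\|A\psi\|^2 .$$

We apply (2.2) to each of the vectors on the right.

First take $\mathbf y=\mathbf F$, with its contrast $\mathbf w$ and with $G$ as in Lemma 3.1. Then $\mathbf F-A\mathbf F=v\mathbf w$ and $\mathbf w'\mathbf F=\mathbf w'Q\mathbf w+v\|\mathbf w\|^2$. Therefore

$$0\le P(\tfrac12F-G)=\tfrac14P(F)-v\,\mathbf w'\mathbf F+v\,\mathbf w'Q\mathbf w=\tfrac14P(F)-\|\mathbf F-A\mathbf F\|^2 .$$

Next take $\mathbf y=\psi$, a unit vector, and let $\mathbf w$ now be the contrast belonging to it. Since $\psi=A\psi+v\mathbf w$ and $\mathbf w'A\psi=\mathbf w'Q\mathbf w\ge0$, we have $\|A\psi\|\le1$. If $\psi$ is a contrast, then also $\psi'Q\mathbf w=\psi'A\psi=\|A\psi\|^2+v\,\mathbf w'Q\mathbf w$. Therefore

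$$0\le(\tfrac12\psi-v\mathbf w)'Q(\tfrac12\psi-v\mathbf w)=\tfrac14\psi'Q\psi-v\|A\psi\|^2 .\qquad\square$$

PROOF OF THEOREM A. For any choice of $\Psi$,

$$\sum_{\psi\in\Psi}\psi'Q\psi\le\operatorname{tr}Q\le N\Bigl(\frac{v_1}3+\frac{v_2}3+\frac{v_{12}}9\Bigr).$$

Substitute this in Lemma 4.1. □

In particular, the risk tends to zero for each fixed $F\in H$ when $v_1,v_2,v_{12}$ tend to zero and $Nv_1,Nv_2,Nv_{12}$ tend to infinity.

## 5. Risk bounds: the grid case

For data on a grid we take $\Psi$ to consist of products of cosines.

PROOF OF THEOREM B. Let $Q_1=(h(x_{1i},x_{1j}))$ and $Q_2=(h(x_{2i},x_{2j}))$. With the grid ordered lexicographically,

$$Q=v_1\,Q_1\otimes\mathbf{11}'+v_2\,\mathbf{11}'\otimes Q_2+v_{12}\,Q_1\otimes Q_2 .$$

Let $\mathbf p_0,\dots,\mathbf p_{m-1}$ be the orthonormal cosine basis of $\mathbb R^m$:

$$p_{0i}=m^{-1/2},\qquad p_{ri}=\Bigl(\frac2m\Bigr)^{1/2}\cos\frac{\pi r(2i-1)}{2m}\quad(1\le r<m).$$

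For $r\ge1$ the partial sums are

$$\sum_{i\le j}p_{ri}=\frac{\sin(\pi rj/m)}{(2m)^{1/2}\sin(\pi r/2m)} .$$

They vanish at $j=0$ and $j=m$. Their squares are at most $m/(2r^2)$, because $\sin(\pi r/2m)\ge r/m$. Hence (2.1) gives

$$\mathbf p_r'Q_1\mathbf p_r=\int\Bigl(\sum_{i:\,x_{1i}<t}p_{ri}\Bigr)^2dt\le(x_{1m}-x_{11})\frac m{2r^2}=\frac{b_1}2\Bigl(\frac mr\Bigr)^2 .$$

Also $\mathbf p_0'Q_1\mathbf p_0\le m$, since $|h|\le1$. The cosine basis $\mathbf q_0,\dots,\mathbf q_{n-1}$ of $\mathbb R^n$ satisfies the corresponding bounds for $Q_2$.

Let $\Psi$ consist of the vectors $\psi_{rs}=\mathbf p_r\otimes\mathbf q_s$ with $(r,s)\ne(0,0)$. For $r,s\ge1$, the bounds just found give

$$\tfrac14\psi_{r0}'Q\psi_{r0}\le\frac{nb_1(v_1+v_{12})}8\Bigl(\frac mr\Bigr)^2,\qquad \tfrac14\psi_{rs}'Q\psi_{rs}\le\frac{b_1b_2v_{12}}{16}\Bigl(\frac ns\Bigr)^2\Bigl(\frac mr\Bigr)^2 .$$

To sum these, note that for every $c>0$, since the integrand is nonincreasing,

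$$\frac1m\sum_{r=1}^{m-1}\min\bigl(v,c(m/r)^2\bigr)\le\int\min(v,c/t^2)\,dt\le\min\bigl(v,2(vc)^{1/2}\bigr). \tag{5.1}$$

Now divide the inequality of Lemma 4.1 by $N=mn$. By (5.1), the vectors $\psi_{r0}$ contribute at most

$$\frac2n\Bigl(\frac{vnb_1(v_1+v_{12})}8\Bigr)^{1/2}=\Bigl(\frac{vb_1(v_1+v_{12})}{2n}\Bigr)^{1/2}.$$

The vectors $\psi_{0s}$ contribute the symmetric term. For the remaining vectors, put $z=\frac12(b_1b_2v_{12}/v)^{1/2}$ and apply (5.1) for each fixed $s$. Their contribution is at most

$$\frac vn\sum_{s=1}^{n-1}\min(1,zn/s)\le v\,\ell(z).\qquad\square$$

To put the result in Barry's form, let $B_1=\max(x_{1i}-x_{1,i-1})$ and $B_2=\max(x_{2j}-x_{2,j-1})$, and write

$$T_1=\Bigl(\frac{B_1(v_1+v_{12})}n\Bigr)^{1/2},\qquad T_2=\Bigl(\frac{B_2(v_2+v_{12})}m\Bigr)^{1/2},\qquad\beta=B_1B_2v_{12}.$$

Note that $b_1\le\min(B_1,1/m)$ and $b_2\le\min(B_2,1/n)$.

**COROLLARY 5.1.** *For $F\in H$ and data on a grid,*

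$$ER(\hat F,F)\le\frac{P(F)}{4N}+\frac vN+C\bigl(T_1+T_2+\beta^{1/2}|\log\beta|\bigr),$$

*where $C$ depends only on $v$.*

PROOF. Only the term $v\,\ell(z)$ needs comment. If $\beta\le\frac12$, then

$$\ell(z)\le\ell\bigl(\tfrac12(\beta/v)^{1/2}\bigr)=O\bigl(\beta^{1/2}|\log\beta|\bigr).$$

If $\beta>\frac12$, then $T_1T_2\ge(\beta v_{12}/N)^{1/2}\ge(2v)^{1/2}z$. Hence

$$\ell(z)\le\int(z/t)^{1/2}\,dt=2z^{1/2}=O(T_1+T_2).\qquad\square$$

NOTE. The term $v/N$ cannot be dropped in general. The formulas of Section 2 give $A\mathbf 1=\mathbf 1$, so the risk is always at least $v/N$. On the other hand, for $F=0$ and a fixed grid, all the other terms tend to zero with the prior variances.

The term can be dropped in the asymptotic setting of interest. The first two terms of the corollary total at most $P(F)/N$ once $P(F)\ge4v/3$, and this holds for each nonconstant $F$ when the prior variances are small enough. Also, for any $F$, we have $v/N=O(T_1)$ whenever $NmB_1(v_1+v_{12})$ is bounded away from zero.

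Finally, the conditions $B_1=O(1/m)$ and $B_2=O(1/n)$ in Barry's Corollary 6.3 can be removed.

**COROLLARY 5.2.** *Fix $F\in H$ and $v$. Let $v_1$ and $v_2$ be fixed positive multiples of $N^{-1/3}$, and let $v_{12}$ be a fixed positive multiple of $N^{-1/3}(\log N)^{-2/3}$. Then, uniformly over grids with $N$ points,*

$$ER(\hat F,F)=O\bigl(N^{-2/3}(\log N)^{2/3}\bigr).$$

PROOF. Use $b_1\le1/m$ and $b_2\le1/n$ in Theorem B. The penalty term has the stated order, and the next three terms are $O(N^{-2/3})$. Since $z=O(N^{-2/3}(\log N)^{-1/3})$, the last term is also of at most the stated order. □
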